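# Covering Dispatchable Regions of Three-Phase Networks by Exact SDP Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dispatchable region consists of the renewable outputs that a network can accept within its operating limits. Fang, Chen and Zhao approximate it from inside by a loss-penalized semidefinite program (SDP), which is exact on three-phase radial networks with diagonally dominant line conductances when a weight is sufficiently small. We first extend this exactness to all connected networks of strictly passive lines, under an explicit condition on the weight that is sharp under weak phase coupling. We then change the penalty and obtain SDPs that are exact at every loading and together recover the region. They certify every output that has a dispatch with voltage margin $\varepsilon$ and inverse Jacobian norm at most $\Gamma$, and they certify no infeasible output. Their number is $\exp(O(\kappa^5\Gamma^2/\varepsilon))$, where $\kappa$ is a normalized total capacity, whatever the topology or number of buses. For almost every base load, the uncovered volume tends to zero. The order $1/\varepsilon$ in the exponent is optimal under the Gap Exponential Time Hypothesis (Gap-ETH).

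## Nomenclature

**Constant Parameters**

| Symbol | Meaning |
|---|---|
| $Y,\ G,\ Z$ | Admittance matrix without the slack bus, its Hermitian part, its inverse |
| $w$ | No-load voltage vector |
| $m_j,\ T,\ \kappa$ | Capacity of node $j$, total capacity, normalized total capacity |

**Variables**

| Symbol | Meaning |
|---|---|
| $u$ | Renewable active power outputs |
| $V,\ I,\ s,\ v$ | Voltages, currents, power injections, squared voltage magnitudes |
| $Q$ | Positive semidefinite (PSD) excess of the lifted voltage matrix |

**Optimization Problems and Sets**

| Symbol | Meaning |
|---|---|
| PE$(u)$, PC$(u)$ | Loss-penalized SDP, centered SDP |
| $\mathcal U$ | Dispatchable region |
| $\mathcal U(\varepsilon,\Gamma)$ | Outputs with a $\Gamma$-regular dispatch of margin $\varepsilon$ |
| $\tilde{\mathcal U}(\varepsilon,\Gamma)$ | Proposed inner approximation |

## I. Introduction

Before a distribution network takes in fluctuating renewable power, its operator has to know which outputs can be balanced safely. These outputs form the dispatchable region. The alternating current (AC) power flow equations make the region non-convex, so a convex relaxation can accept outputs that no physical operating point supports. An inner approximation should therefore be judged on *exactness*, meaning that it returns true power flow solutions, and on *coverage*, meaning that it misses little of the region.

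On exactness, the closest work is by Fang, Chen and Zhao [1], who minimize the power loss plus $\beta$ times the constraint violation. Their Theorem 2 gives a rank-one optimum on three-phase radial networks with symmetric line admittances and diagonally dominant conductances, for a sufficiently small but unspecified $\beta$. The proof follows the dual argument of Zhou, Chen and Low [2]. Uniqueness and a fast solver were added in [3]. For general quadratic constraints, Madani *et al.* [4] prove that a sufficiently large proximal penalty gives an exact SDP if its center is regular and close enough to the feasible set.

Less is known about coverage. The approximation in [1] covers $87.4\%$ of the region in one experiment, and improving it is left as future work. Convex restrictions [5] and recent conic constructions [6] certify convex subsets, which cannot approach a non-convex region. The linear programs of Bienstock and Muñoz [7] reach any accuracy, but they require bounded treewidth and satisfy the power flow equations only approximately. Placing the centers of [4] on a grid requires exponentially many programs in the number of buses. We know of no earlier family of exact relaxations with guaranteed coverage whose size is independent of that number.

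This paper makes three contributions.

1. *A sharp condition for the loss penalty.* Theorem 1 removes radiality, symmetry and diagonal dominance from [1, Theorem 2] and specifies the admissible weights. A two-bus example shows that the block invertibility used in [1] does not imply exactness.
2. *Exact SDPs that cover the region.* Theorem 2, the main result, gives $\mathcal U(\varepsilon,\Gamma)\subseteq\tilde{\mathcal U}(\varepsilon,\Gamma)\subseteq\mathcal U$ with $\exp(O(\kappa^5\Gamma^2/\varepsilon))$ exact SDPs. It needs neither light loading nor a known feasible point.
3. *A matching lower bound.* Theorem 3 shows that the dependence on $\varepsilon$ is optimal under Gap-ETH, already for $\kappa=1$ and $\Gamma=2$.

Several tools are borrowed. The proximal penalty follows [4], and vanishing slacks follow from bounded multipliers as in exact penalty theory [8]. Enumerating a few dominant directions goes back to Vavasis [9] and to Frieze and Kannan [10]. Lemma 4 adapts Anselone's perturbation argument [11].

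Section II gives the model, and Section III treats the loss penalty. Section IV proves the main theorem, Section V proves the lower bound, and Section VI concludes.

## II. Dispatchable Region and Relaxation

### A. Power Network Model

As in [1], there are $N+1$ three-phase buses, wye-connected devices, and lines described by series admittances $y_{ab}\in\mathbb C^{3\times3}$. The slack bus $0$ has voltage $\omega=(1,\mathrm e^{2\pi i/3},\mathrm e^{-2\pi i/3})^{\mathsf T}$. The following is assumed throughout.

**Assumption 1.** The network is connected, and $y_{ab}+y_{ab}^{\mathsf H}\succ0$ for every line.

Cycles are allowed. The lines of [1], whose self-conductances are positive, satisfy the assumption by Gershgorin's theorem.

Index the $n=3N$ non-slack nodes (bus–phase pairs) by $j$. Let $Y$ be the admittance matrix restricted to them, and let $G=(Y+Y^{\mathsf H})/2$. Write $x_{[a]}$ for the block of $x\in\mathbb C^n$ at bus $a$, with $x_{[0]}=0$. Then
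$$x^{\mathsf H}Gx=\sum_{a\sim b}\operatorname{Re}\,(x_{[a]}-x_{[b]})^{\mathsf H}y_{ab}(x_{[a]}-x_{[b]}).$$
Hence $G\succ0$, and $Z=Y^{-1}$ exists. Let $w$ consist of $N$ copies of $\omega$, and let $\circ$ denote the entrywise product. The power flow equations are
$$V=w+ZI,\qquad s(V)=V\circ\overline I .$$

Given $u$, with $u_j=0$ at nodes without renewable generation, the admissible injections at node $j$ form the rectangle
$$S_j(u)=u_j+[p_j^{\min},p_j^{\max}]+i\,[q_j^{\min},q_j^{\max}].$$
We consider outputs in a fixed bounded box $\mathcal D$.

**Definition 1.** A *feasible dispatch* for $u$ is a vector $V$ with $s_j(V)\in S_j(u)$ and $v_j^{\min}\le|V_j|^2\le v_j^{\max}$ for all $j$. The *dispatchable region* $\mathcal U$ is the set of $u\in\mathcal D$ that have a feasible dispatch.

For $z\in\mathbb C$, put $|z|_1=|\operatorname{Re}z|+|\operatorname{Im}z|$, with associated distance $\operatorname{dist}_1$. Vector norms $\|\cdot\|_p$ use the ordinary modulus. Gradients and adjoints refer to the real inner product $\operatorname{Re}x^{\mathsf H}x'$.

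### B. SDP Relaxation

The relaxation uses a matrix $W\succeq0$ whose slack block is $\omega\omega^{\mathsf H}$. By a Schur complement [1, Lemma 2], these matrices are uniquely parametrized as
$$W=\begin{bmatrix}\omega\\V\end{bmatrix}\begin{bmatrix}\omega\\V\end{bmatrix}^{\mathsf H}+\begin{bmatrix}0&0\\0&Q\end{bmatrix},\qquad Q\succeq0,$$
and $\operatorname{rank}W=1+\operatorname{rank}Q$. The relaxed injections, squared voltages and loss are
$$s(V,Q)=s(V)+\operatorname{diag}(QY^{\mathsf H}),\qquad v(V,Q)=|V|^2+\operatorname{diag}Q,$$
$$\operatorname{loss}(V,Q)=(V-w)^{\mathsf H}G(V-w)+\operatorname{tr}(GQ).$$
These quantities and $V$ are affine in $W$. We call a program *exact* if it has a unique optimal $W$ and this matrix has rank one.

**Lemma 1.** Let $H\succ0$, and let $f(V)$ be $V^{\mathsf H}HV$ plus a real affine function. Let $\Phi\ge0$ be a finite convex function and $\nu$ a norm such that
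$$\Phi(V,s,v)\le\Phi(V,s+s',v+v')+\nu(s',v')$$
for all arguments. Suppose that
$$\nu\big(x\circ\overline{Yx},\,|x|^2\big)<x^{\mathsf H}Hx\qquad\text{for all }x\ne0. \tag{1}$$
Then the minimization of $f(V)+\operatorname{tr}(HQ)+\Phi\big(V,s(V,Q),v(V,Q)\big)$ is exact.

*Proof.* The objective is continuous and coercive, so it has a minimizer. Suppose $Q=\sum_lx^l(x^l)^{\mathsf H}\neq0$. Replacing $Q$ by $0$ lowers the trace term by $\sum_l(x^l)^{\mathsf H}Hx^l$. It raises $\Phi$ by at most $\sum_l\nu(x^l\circ\overline{Yx^l},|x^l|^2)$, which is strictly less by (1). So every minimizer has $Q=0$.

The objective is convex in $W$. The midpoint of two minimizers with voltages $V,V'$ is therefore a minimizer, with $Q=(V-V')(V-V')^{\mathsf H}/4$. Thus $V=V'$. ∎

## III. Exactness of the Loss-Penalized SDP

### A. A Sharp Condition on the Weights

With its slack variables eliminated, the program of [1] is the case $\beta_v=\beta$ of
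$$\text{PE}(u):\quad\min_{V,\ Q\succeq0}\ \operatorname{loss}+\beta\sum_j\operatorname{dist}_1\big(s_j,S_j(u)\big)+\beta_v\sum_j\operatorname{dist}\big(v_j,[v_j^{\min},v_j^{\max}]\big),$$
where $\beta,\beta_v>0$. Consider the condition
$$\beta\sum_j\big|x_j\overline{(Yx)_j}\big|_1+\beta_v\|x\|_2^2<x^{\mathsf H}Gx\qquad\text{for all }x\neq0. \tag{2}$$
By Cauchy–Schwarz, it holds whenever
$$\sqrt2\,\beta\,\|G^{-1/2}\|_2\,\|YG^{-1/2}\|_2+\beta_v\|G^{-1}\|_2<1 .$$
Let $P=\mathbf 1\mathbf 1^{\mathsf T}/3$ be the zero-sequence projector on $\mathbb C^3$. Note that $P\omega=0$.

**Theorem 1.**

(a) If (2) holds, then PE$(u)$ is exact for all $u$ and all limits.

(b) Take any connected single-phase network with positive line conductances and reduced admittance matrix $Y_s$. Replace each line admittance $y$ by $y(\mathrm{Id}-\theta P)$, where $0<\theta<1$. If (2) holds for $Y_s$, it holds for the three-phase network for all sufficiently small $\theta$. If it fails for $Y_s$, then for every $\theta$ there are limits for which PE$(0)$ has an optimal solution of rank two.

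*Proof.* Part (a) is Lemma 1 with $H=G$ and $\nu(s',v')=\beta\sum_j|s'_j|_1+\beta_v\|v'\|_1$.

In (b), $Y=Y_s\otimes(\mathrm{Id}-\theta P)$. If (2) holds for $Y_s$, summing over the phases gives it at $\theta=0$. Compactness of the unit sphere extends it to small $\theta$.

Suppose instead that (2) fails for $Y_s$. For $d\in\mathbb C^N$, define a Hermitian matrix $B_s(d)$ by
$$x^{\mathsf H}B_s(d)x=\operatorname{Re}x^{\mathsf H}Y_sx+\sum_a\operatorname{Re}\big(\overline{d_a}\,x_a\overline{(Y_sx)_a}\big).$$
For a suitable choice of signs in $d_a=\beta(\pm1\pm i)$, the least eigenvalue of $B_s(d)$ is at most $\beta_v$. Since $B_s(0)\succ0$, we can scale $d$ toward zero, if necessary, so that this eigenvalue $\lambda$ lies in $(0,\beta_v]$. Let $h$ be a corresponding eigenvector, and put
$$\Lambda(V,Q)=\operatorname{loss}+\sum_{a,\phi}\Big(\operatorname{Re}\big(\overline{d_a}\,s_a^\phi\big)-(1-\theta)\lambda\,v_a^\phi\Big).$$
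With $x=V-w$, this equals $x^{\mathsf H}Bx+2\operatorname{Re}b^{\mathsf H}x+\operatorname{tr}(BQ)$ plus a constant, where
$$B=B_s(d)\otimes(\mathrm{Id}-\theta P)-(1-\theta)\lambda\,\mathrm{Id},\qquad b\in\mathbb C^N\otimes\omega .$$
The matrix $B$ is PSD and annihilates $h\otimes\mathbf 1$. It is positive definite on its invariant subspace $\mathbb C^N\otimes\omega$, so $B\hat x=-b$ has a solution. Hence $\hat V=w+\hat x$ and $\hat Q=(h\otimes\mathbf 1)(h\otimes\mathbf 1)^{\mathsf H}$ minimize $\Lambda$.

Choose $S_j(0)=\{s_j(\hat V,\hat Q)\}$ and $v_j^{\min}=v_j(\hat V,\hat Q)<v_j^{\max}$. We have $|\operatorname{Re}d_a|,|\operatorname{Im}d_a|\le\beta$ and $(1-\theta)\lambda\le\beta_v$. The objective of PE$(0)$ is therefore at least
$$\Lambda(V,Q)-\Lambda(\hat V,\hat Q)+\operatorname{loss}(\hat V,\hat Q)\ \ge\ \operatorname{loss}(\hat V,\hat Q).$$
The rank-two point $(\hat V,\hat Q)$ attains this value. ∎

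*Remark.* Part (b) includes trees with arbitrarily strong diagonal dominance. On a path of $N$ identical lines, with $N$ even, take $x_a=\lceil a/2\rceil$. The sum in (2) is $|y|_1N^2/4$ and the right side is $(\operatorname{Re}y)N/2$, so (2) forces $\beta<2/N$. No fixed weight gives exactness on all such feeders.

### B. Block Invertibility Is Not Sufficient

In [1], smallness of $\beta$ is used only to make the off-diagonal line blocks of the dual matrix invertible, and $\beta=0.2$ is suggested. This criterion can fail with ordinary voltage limits.

**Proposition 1.** Take one line with $y=\mathrm{Id}-5iP$, whose conductance matrix is the identity, and let $\beta=\beta_v=0.2$. On each phase let $u_j=0.11$ and $S_j(u)=\{0.11+0.6i\}$, and require $0.9\le|V_j|\le1.1$. Then the line block is invertible at every dual feasible point, and every optimum of PE$(u)$ has zero violation. Nevertheless $u\notin\mathcal U$, so no optimum has rank one.

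*Proof.* By [1, (12)], the block is $-\mathrm{Id}-Ey/2$, where $E$ is diagonal and $\|E\|_2\le0.2\sqrt2$. It is invertible because $\|Ey\|_2\le0.2\sqrt{52}<2$.

Put $x=V-\omega$. The total active and reactive injections are
$$p_{\rm tot}=\operatorname{Re}x^{\mathsf H}\omega+\operatorname{loss},\qquad q_{\rm tot}=\operatorname{Im}x^{\mathsf H}\omega+5x^{\mathsf H}Px+5\operatorname{tr}(PQ).$$
The reactive violation is at least $1.8-q_{\rm tot}$. Completing the square bounds the objective below by
$$0.33+\|(\mathrm{Id}-P)x+0.1i\omega\|_2^2+\operatorname{tr}\big((\mathrm{Id}-P)Q\big)+0.2\,|p_{\rm tot}-0.33|.$$
The point $x=-0.1i\omega$, $Q=0.3P$ has $s_j=0.11+0.6i$, $v_j=1.11$ and objective $0.33$. Every optimum therefore has $\operatorname{Re}x^{\mathsf H}\omega=0$ and $p_{\rm tot}=0.33$. Its loss is $0.33$, so its violation is zero.

Now suppose that $V$ is a feasible dispatch. Then $I_j=V_j-\omega_j-t$, where $t=\frac{5i}3\sum_jx_j$. Since $0.81\le v_j\le1.21$,
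$$|\omega_j+t|^2=\frac{|v_j-s_j|^2}{v_j}=v_j-0.22+\frac{0.3721}{v_j}\in(1.04,\,1.3).$$
The mean of the left side over $j$ is $1+|t|^2$, so $|t|<1$. Some phase has $\operatorname{Re}(\overline{\omega_j}t)\le-|t|/2$. For that phase, $|\omega_j+t|^2\le1-|t|+|t|^2\le1$, a contradiction. ∎

*Remark.* The proof in [1] needs a dual optimal solution. Every feasible $W$ is singular because its slack block has rank one, so Slater's condition does not supply one. The statement for sufficiently small $\beta$ remains true by Theorem 1(a).

## IV. Covering the Dispatchable Region by Exact SDPs

The loss penalty forces a small weight on violations, which makes it cheap to violate a constraint even when $u\in\mathcal U$. We replace it by a penalty on nodal voltages and currents.

### A. Centered SDPs

From now on, the per-unit limits satisfy $1/4\le v_j^{\min}<v_j^{\max}\le4$. Choose $m_j>0$ such that $|s|\le m_j$ for all $s\in S_j(u)$ and $u\in\mathcal D$. Define
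$$M=\operatorname{diag}(m_j),\qquad T=\sum_jm_j,\qquad R=\max_j(G^{-1})_{jj},\qquad\kappa=\max\{1,RT\},$$
$$\|x\|_m^2=\frac1T\sum_jm_j|x_j|^2,\qquad \xi=M^{-1}I .$$
Here $R$ is the largest effective resistance to the slack bus in the network of line conductances. Thus $\kappa$ stays bounded when a given feeder and its load are divided among more and more buses. A similar product of path impedance and total load appears in the solvability condition of [12]. We do not require it to be small.

The Jacobian of $I\mapsto s$ is the real-linear map $J_Vh=V\circ\overline h+\overline I\circ Zh$.

**Definition 2.** A feasible dispatch $V$ has *margin* $\varepsilon$ if $v_j^{\min}+\varepsilon\le|V_j|^2\le v_j^{\max}-\varepsilon$ for all $j$. It is *$\Gamma$-regular* if $\|h\|_1\le\Gamma\|J_Vh\|_1$ for all $h$. The set $\mathcal U(\varepsilon,\Gamma)$ consists of the $u\in\mathcal D$ that have a feasible dispatch with both properties.

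No margin is required in the power limits, so fixed loads are allowed. Regularity can also be checked in advance. Put $v_0=\min_jv_j^{\min}$ and $\rho=\max_k\sum_jm_j|Z_{jk}|$. Every feasible dispatch has $|I_j|\le m_j/\sqrt{v_0}$, and hence
$$\|J_Vh\|_1\ge\frac{v_0-\rho}{\sqrt{v_0}}\,\|h\|_1 . \tag{3}$$
If $\rho<v_0$, one value of $\Gamma$ therefore serves all feasible dispatches.

Let $a_j$ and $b_j$ be the columns of $G^{-1/2}$ and $G^{1/2}Z$. Let $\psi(z)=z/\max\{|z|^2,1/4\}$. This function is $4$-Lipschitz, is bounded by $2$, and equals $1/\overline z$ for $|z|\ge1/2$. The following matrix, linear in $I$, will control the Jacobian:
$$A(I,V)=\sum_jI_j\,\psi(V_j)\,a_jb_j^{\mathsf T}.$$

Given $\sigma,\gamma,\varepsilon>0$, define $H$ by $x^{\mathsf H}Hx=\sigma^{-1}\|x\|_m^2+\sigma\|M^{-1}Yx\|_m^2$. A *center* is a triple $(c,c',A')\in\mathbb C^n\times\mathbb C^n\times\mathbb C^{n\times n}$. Its program, in which $I=Y(V-w)$, is
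$$\begin{aligned}\text{PC}(u):\quad\min\ \ &\sigma^{-1}\|V-c\|_m^2+\sigma\|\xi\|_m^2+\operatorname{tr}(HQ)+\frac1T\sum_{j=1}^nz_j+\gamma z_0\\ \text{over}\ \ &V,\quad Q\succeq0,\quad z_0,\dots,z_n\ge0\\ \text{s.t.}\ \ &\operatorname{dist}_1\big(s_j(V,Q),S_j(u)\big)\le z_j,\\ &v_j^{\min}+\varepsilon-z_0\le v_j(V,Q)\le v_j^{\max}-\varepsilon+z_0,\\ &\|V-c'\|_m\le\gamma+z_0,\qquad\|A(I,c')-A'\|_F\le\gamma+z_0 .\end{aligned}$$
The sum of the first three objective terms is affine in $W$, and the last two constraints are second-order cone constraints. So PC$(u)$ is an SDP. We say that it *certifies* $u$ if its optimum has $z_1=\dots=z_n=0$ and $z_0\le\varepsilon$.

### B. Preliminaries

We have $Z_{jk}=a_j^{\mathsf H}b_k$ and $\|a_j\|_2^2\le R$. Since $Z^{\mathsf H}GZ=(Z+Z^{\mathsf H})/2$, also $\|b_j\|_2^2=\operatorname{Re}Z_{jj}\le\|a_j\|_2\|b_j\|_2$. Therefore
$$\|a_j\|_2^2\le R,\qquad\|b_j\|_2^2\le R,\qquad|Z_{jk}|\le R. \tag{4}$$

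**Proposition 2.** If $\gamma\kappa\le1/2$, then PC$(u)$ is exact for every $u$, every center and all $\sigma,\varepsilon>0$. If it certifies $u\in\mathcal D$, its optimal $V$ is a feasible dispatch.

*Proof.* Eliminating the slacks gives the form in Lemma 1, with $\nu(s',v')=T^{-1}\sum_j|s_j'|_1+\gamma\|v'\|_\infty$. For $x\ne0$, put
$$t=T^{-1}\sum_j|x_j||(Yx)_j|\ \ge\ x^{\mathsf H}Gx/T>0.$$
Then $|x_j|^2=|a_j^{\mathsf H}G^{1/2}x|^2\le R\,x^{\mathsf H}Gx\le\kappa t$. The left side of (1) is thus at most $(\sqrt2+\gamma\kappa)t<2t$. The arithmetic–geometric mean inequality gives $2t\le x^{\mathsf H}Hx$, so (1) holds. The second claim follows from $Q=0$ and the constraints. ∎

The next two lemmas supply the centers. A *$\delta$-net* for a set is a finite collection of points such that each point of the set is within $\delta$ of one of them.

**Lemma 2.** Let a linear map between finite-dimensional complex Hilbert spaces have singular values $\tau_l$. The image of the ball of radius $3$ has a $\delta$-net $\mathcal C$ with
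$$\log|\mathcal C|\le\min\Big\{\frac{30}\delta\sum_l\tau_l,\ \frac{180}{\delta^2}\sum_l\tau_l^2\Big\}.$$

*Proof.* This is the usual volume argument. Keep the $k$ singular directions with $t_l:=6\tau_l/\delta>1$. Discarding the others moves a point of the image by at most $\delta/2$. If $k=0$, take $\mathcal C=\{0\}$.

Otherwise the projected image is an ellipsoid $\mathcal E\subset\mathbb R^{2k}$ with semi-axes $3\tau_l>\delta/2$, each occurring twice. Let $\mathcal C$ be its intersection with the axis-aligned cubic lattice of spacing $\delta/\sqrt{8k}$. Rounding coordinates toward zero keeps a point in $\mathcal E$ and moves it by at most $\delta/2$. So $\mathcal C$ is a $\delta$-net.

The lattice cells attached to the points of $\mathcal C$ are disjoint and lie in $2\mathcal E$. Comparing volumes,
$$|\mathcal C|\le\frac{(8\pi k)^k}{k!}\prod_lt_l^2\le\prod_l81t_l^2 .$$
Finally, $\log(81t^2)\le5t\le5t^2$ for $t\ge1$. ∎

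**Lemma 3.** Let $I$ range over $\|M^{-1}I\|_m\le3$. The vectors $w+ZI$ have a $\delta$-net $\mathcal C_\delta$ in $\|\cdot\|_m$ with $\log|\mathcal C_\delta|\le30\kappa/\delta$. For each $c'$, the matrices $A(I,c')$ have a $\delta$-net $\mathcal A_\delta(c')$ in $\|\cdot\|_F$ with $\log|\mathcal A_\delta(c')|\le720\kappa^2/\delta^2$.

*Proof.* In orthonormal coordinates for $\|\cdot\|_m$, the map $\xi\mapsto ZM\xi$ has matrix
$$M^{1/2}ZM^{1/2}=(G^{-1/2}M^{1/2})^{\mathsf H}\,(G^{1/2}ZM^{1/2}).$$
By (4), each factor has squared Frobenius norm at most $RT$. The singular values of the product therefore sum to at most $\kappa$.

The map $\xi\mapsto A(M\xi,c')$ sends the $j$th orthonormal basis vector to a matrix of norm at most $2R\sqrt{Tm_j}$. Its squared singular values therefore sum to at most $4\kappa^2$. Apply Lemma 2 to both maps. ∎

The currents themselves have no net whose size is independent of $n$. The following lemma transfers regularity between operating points whose currents may be far apart.

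For $V$ with $1/2\le|V_j|\le2$, put $D_V=\operatorname{diag}(I_j\psi(V_j))$ and $K_Ve=Z^{\mathsf H}D_V\overline e$. The adjoint Jacobian is
$$J_V^*d=V\circ\overline d+Z^{\mathsf H}(I\circ d)=e+K_Ve,\qquad e=V\circ\overline d. \tag{5}$$

**Lemma 4.** Let $V^\star$ be a $\Gamma$-regular feasible dispatch, with currents $I^\star$. Suppose that $V$ satisfies $1/2\le|V_j|\le2$, $\|\xi\|_m\le3$ and
$$\|A(I,V)-A(I^\star,V^\star)\|_F\le\frac{0.035}{\kappa\Gamma}.$$
Then $\|e\|_\infty\le38\kappa\Gamma\,\|e+K_Ve\|_\infty$ for all $e$.

*Proof.* Write $K=K_V$ and $K^\star=K_{V^\star}$, and use operator norms on $\ell_\infty$. By duality, regularity gives $\|d\|_\infty\le\Gamma\|J_{V^\star}^*d\|_\infty$. With (5), this yields
$$\|e\|_\infty\le2\Gamma\|e+K^\star e\|_\infty .$$
The moduli of the diagonal entries of $D_V$ sum to at most $2T\|\xi\|_m\le6T$. For $D_{V^\star}$ they sum to at most $4T$, because $|I_j^\star|\le2m_j$. Hence $\|K^\star-K\|\le10\kappa$ by (4).

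Next,
$$(K^\star-K)Ke=Z^{\mathsf H}(D_{V^\star}-D_V)Z^{\mathsf T}\,\overline{D_V}\,e.$$
The $(j,l)$ entry of $Z^{\mathsf H}(D_{V^\star}-D_V)Z^{\mathsf T}$ equals $b_j^{\mathsf H}\big(A(I^\star,V^\star)-A(I,V)\big)\overline{a_l}$. It follows that
$$\|(K^\star-K)K\|\le R\cdot\frac{0.035}{\kappa\Gamma}\cdot6T\le\frac{0.21}\Gamma .$$
For $g=e+Ke$ we have the identity
$$e+K^\star e=g+(K^\star-K)g-(K^\star-K)Ke.$$
Thus $\|e\|_\infty\le22\kappa\Gamma\|g\|_\infty+0.42\|e\|_\infty$, and $22/0.58<38$. ∎

### C. Proof of Exactness and Coverage

For $\Gamma\ge1$, set
$$\gamma=\frac1{1000\,\kappa^2\Gamma},\qquad0<\varepsilon\le\gamma,\qquad\sigma=\frac{\gamma\varepsilon}5,\qquad\delta=\gamma\sigma .$$
Let $\mathcal F$ be the family of centers with $c\in\mathcal C_\delta$, $c'\in\mathcal C_\gamma$ and $A'\in\mathcal A_\gamma(c')$. It is constructed from $Y$, $M$, $\varepsilon$ and $\Gamma$, and is the same for all $u$. Let $\tilde{\mathcal U}(\varepsilon,\Gamma)$ be the set of $u\in\mathcal D$ certified by at least one center in $\mathcal F$.

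**Theorem 2.** For every center in $\mathcal F$ and every $u$, the program PC$(u)$ is exact. Moreover,
$$\mathcal U(\varepsilon,\Gamma)\subseteq\tilde{\mathcal U}(\varepsilon,\Gamma)\subseteq\mathcal U,\qquad\log|\mathcal F|\le\frac{152\,\kappa}{\gamma^2\varepsilon}=O\Big(\frac{\kappa^5\Gamma^2}\varepsilon\Big).$$

*Proof.* Proposition 2 gives exactness and the second inclusion. By Lemma 3,
$$\log|\mathcal F|\le\frac{150\kappa}{\gamma^2\varepsilon}+\frac{30\kappa}\gamma+\frac{720\kappa^2}{\gamma^2},$$
and each of the last two terms is at most $\kappa/(\gamma^2\varepsilon)$.

For the first inclusion, let $V^\star$ be a $\Gamma$-regular dispatch for $u$ with margin $\varepsilon$. We find a center whose program certifies $u$.

*Step 1: Choice of center.* Since $\|\xi^\star\|_m\le2$, we can fix $c'\in\mathcal C_\gamma$ and $A'\in\mathcal A_\gamma(c')$ with
$$\|V^\star-c'\|_m\le\gamma,\qquad\|A(I^\star,c')-A'\|_F\le\gamma .$$
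Then $(V^\star,0)$ is feasible for PC$(u)$ with all slacks zero, whatever $c$ is. For the point of $\mathcal C_\delta$ nearest to $V^\star$, its objective is at most $\delta^2/\sigma+4\sigma\le5\sigma$.

Now choose the $c\in\mathcal C_\delta$ whose program has the *smallest optimal value*, and let $(V,0,z)$ be its optimum. This value is at most $5\sigma$, so
$$\|\xi\|_m^2\le5,\qquad z_0\le5\sigma/\gamma=\varepsilon .$$
In particular, $V$ satisfies the voltage limits, and $1/2\le|V_j|\le2$.

Only the first objective term depends on $c$. By the choice of $c$, it is a point of $\mathcal C_\delta$ nearest to $V$. As $\|\xi\|_m\le3$, we obtain
$$\|V-c\|_m\le\delta. \tag{6}$$
It remains to show that $z_j=0$ for $j\ge1$.

*Step 2: Regularity of the optimum.* The Lipschitz bound on $\psi$, (4) and Cauchy–Schwarz give
$$\|A(I,V)-A(I,c')\|_F\le4\kappa\|\xi\|_m\|V-c'\|_m\le24\kappa\gamma,$$
where we used $\gamma+z_0\le2\gamma$. The same estimate at $V^\star$ gives $8\kappa\gamma$. The last constraint of PC$(u)$ gives $\|A(I,c')-A(I^\star,c')\|_F\le3\gamma$. Adding these bounds,
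$$\|A(I,V)-A(I^\star,V^\star)\|_F\le35\kappa\gamma=\frac{0.035}{\kappa\Gamma}.$$
So Lemma 4 applies to $V$.

*Step 3: Stationarity.* Set $Q=0$, eliminate the slacks and multiply the objective by $T$. The result is a finite convex function composed with a smooth function of the currents, and $I$ is an unconstrained minimizer. We apply Fermat's rule and the chain rule for such compositions [13, Theorems 10.1 and 10.6]. They give subgradients $d_j$ of $\operatorname{dist}_1(\cdot,S_j(u))$ at $s_j(V)$, and a subgradient $g_0$ of the eliminated slack $z_0(I)$, with
$$J_V^*d+2\sigma\xi+2\sigma^{-1}Z^{\mathsf H}M(V-c)+T\gamma g_0=0. \tag{7}$$
By (4) and (6), the third term has $\ell_\infty$ norm at most $2\kappa\delta/\sigma=2\kappa\gamma$.

A change $h$ in the currents changes each $V_j$ by at most $R\|h\|_1$ and $A(I,c')$ by at most $2R\|h\|_1$. To first order, it changes each $|V_j|^2$ by at most $4R\|h\|_1$. Since $z_0(I)$ is the maximum of zero and the constraint residuals, $\|g_0\|_\infty\le4R$. With $e=V\circ\overline d$, (5) and (7) give
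$$\|e+K_Ve+2\sigma\xi\|_\infty\le6\kappa\gamma .$$
Put $e'=e+2\sigma\xi$. Since $\|K_V\xi\|_\infty\le2\kappa\|\xi\|_m^2\le10\kappa$,
$$\|e'+K_Ve'\|_\infty\le6\kappa\gamma+20\kappa\sigma\le10\kappa\gamma .$$
Lemma 4 now yields $\|e'\|_\infty\le380\kappa^2\Gamma\gamma=0.38$.

*Step 4: The power slacks vanish.* Write $s_j=s_j(V)$, and let $s_j'\in S_j(u)$ be nearest to $s_j$ in $|\cdot|_1$. The subgradient inequality gives
$$0\le z_j\le\operatorname{Re}\big(\overline{d_j}(s_j-s_j')\big)\le|d_j|\,z_j. \tag{8}$$
Because $|s_j'|\le m_j$, this implies
$$\operatorname{Re}(\overline{e_j}\,\xi_j)=\operatorname{Re}(\overline{d_j}\,s_j)/m_j\ge-|d_j|\ge-2|e_j| .$$
Consequently
$$|e_j||e_j'|\ge\operatorname{Re}(\overline{e_j}\,e'_j)\ge|e_j|^2-4\sigma|e_j|.$$
So $|e_j|\le0.38+4\sigma<1/2$, and $|d_j|\le2|e_j|<1$. By (8), $z_j=0$. ∎

Next we show that, generically, the margin and regularity requirements cost no volume in the limit. A *base load* $b\in\mathbb C^n$ replaces each $S_j(u)$ by $S_j(u)-b_j$, with the $m_j$ chosen accordingly.

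**Corollary 1.** Take $\varepsilon=\gamma$. For Lebesgue-almost every base load, $\operatorname{vol}\big(\mathcal U\setminus\tilde{\mathcal U}(\varepsilon,\Gamma)\big)\to0$ as $\Gamma\to\infty$.

*Proof.* Let $\mathcal V$ be the set of voltages within their limits. Let $\mathcal V^\circ\subset\mathcal V$ be the subset where the limits are strict and $J_V$ is invertible. The real determinant of $J_V$ is a polynomial that is non-zero at $V=w$, so $\mathcal V^\circ$ is dense in $\mathcal V$.

Put $\mathcal O=s(\mathcal V^\circ)-\prod_jS_j(0)$, using the unshifted rectangles. If $u\in\mathcal U$, then $u-b\in\operatorname{cl}\mathcal O$. If $u\in\mathcal D$ and $u-b\in\mathcal O$, then $u\in\mathcal U(\varepsilon,\Gamma)$ for all large $\Gamma$.

The set $\mathcal O$ is semialgebraic, so $\operatorname{cl}\mathcal O\setminus\mathcal O$ has smaller dimension [14, Proposition 2.8.13] and is a null set. By Fubini's theorem, for almost every $b$ the increasing sets $\mathcal U(\varepsilon,\Gamma)$ exhaust the bounded set $\mathcal U$ up to a null set. Theorem 2 completes the proof. ∎

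## V. Optimality of the Number of SDPs

We use the following known fact. There are constants $\Delta$ and $\eta>0$ such that, given a graph with $k$ vertices and degree at most $\Delta$ and a number $\mu_0$, it is NP-hard to distinguish a maximum cut $\mu\ge\mu_0$ from $\mu\le\mu_0-\eta k$ [15], [16]. Gap-ETH [17] asserts that distinguishing satisfiable sparse 3-CNF formulas from those in which a constant fraction of clauses must fail takes exponential time. The reductions of [15] have linear size, so under Gap-ETH the cut problem cannot be solved in time $2^{o(k)}$.

**Theorem 3.** Consider an algorithm that, on networks with $\kappa=1$, accepts every $u\in\mathcal U(\varepsilon,2)$ and rejects every $u\notin\mathcal U$. Unless P = NP, it does not run in time polynomial in the input size and $1/\varepsilon$. Under Gap-ETH, it does not run in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size.

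*Proof.* We may assume that $k$ is large and $\eta k\le\mu_0\le\Delta k$. Let $L$ be the graph Laplacian, let $r=0.01$, and let $\alpha>0$ be a small rational constant. We build a single-phase network and use three uncoupled copies of it, with $\mathcal D=\{0\}$.

*Construction.* Join the slack bus to a bus $a$ by impedance $r(1+i)$, and join $a$ to a hub $h$ by impedance $r$. Join $h$ to each graph vertex by impedance $r\zeta$, where $\zeta=1+2i$. Give each graph edge resistance $r/\alpha$. The admissible injections are $\{0\}$ at $a$, $i[-2,2]$ at $h$, and $i[-1/k,1/k]$ at each vertex.

The vertex voltages are $V_h\mathbf 1+Z'I'$, where $I'$ is the vector of vertex currents and $Z'=r(\zeta^{-1}\mathrm{Id}+\alpha L)^{-1}$. For small $\alpha$, a Neumann series gives $\|Z'\|_{\infty\to\infty}=O(1)$. Since $\operatorname{Re}\zeta^2=-3$, it also gives, in spectral norm,
$$\operatorname{Re}Z'=r\big(\mathrm{Id}+3\alpha L+O(\alpha^2)\big).$$
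The maximum of $\chi^{\mathsf T}(\mathrm{Id}+3\alpha L)\chi$ over $[-1,1]^k$ is $k+12\alpha\mu$. Fix $\alpha$ so that the $O(\alpha^2)$ term has norm at most $\alpha\eta$, and put
$$p_0=\frac{r(k+12\alpha\mu_0-6\alpha\eta k)}{k^2},\qquad\varepsilon=\frac{r^2\alpha\eta}k .$$
Then
$$\max_{\chi\in[-1,1]^k}\frac{\chi^{\mathsf T}(\operatorname{Re}Z')\chi}{k^2}\quad\begin{cases}\ge p_0+5\varepsilon/r&\text{if }\mu\ge\mu_0,\\ \le p_0-5\varepsilon/r&\text{if }\mu\le\mu_0-\eta k.\end{cases} \tag{9}$$

Let $p+iq$ be the power that arrives at $h$ from $a$, and let $\ell=(p^2+q^2)/v_h$. Ohm's law gives
$$v_a-v_h=2rp+r^2\ell,\qquad1-v_h=4rp+2rq+5r^2\ell. \tag{10}$$
For $(p,q)=(p_0,0)$, these equations have a solution with $v_a^0,v_h^0=1-O(1/k)$. Impose $v_a\in[v_a^0-\varepsilon,1.21]$ and $v_h\in[0.81,v_h^0+\varepsilon]$, and use $[0.81,1.21]$ at the vertices. Rounding the limits outward to rationals, by $O(k^{-2})$, does not affect the estimates below.

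Take $m_a=1$, $m_h=2$ and $m_j=1/k$ at the vertices, so that $T=12$ over three phases. Effective resistance is at most the resistance of a path, so $R\le2r+r+5r$ and $\kappa=1$. The phases are uncoupled, so $\rho\le4R\le0.32$. By (3), every feasible dispatch is $2$-regular.

All non-slack injections are reactive, so $p$ equals the loss behind the hub. Suppose that the vertex injections are $i\chi_j/k$, that the vertex voltages are within their limits, and that $v_h=1+O(1/k)$. Then $V_j=V_h+O(1/k)$ and $I_j'=-i\chi_j/(k\overline{V_h})+O(k^{-2})$. Hence
$$p=\operatorname{Re}\big(I'^{\mathsf H}Z'I'\big)=\chi^{\mathsf T}(\operatorname{Re}Z')\chi/k^2+O(k^{-2}). \tag{11}$$

*Large cut.* Let $\chi$ attain the maximum in (9), and fix $V_h=(v_h^0)^{1/2}$. For $t\in[0,1]$, prescribe the vertex injections $s'=it\chi/k$. For large $k$, the map $V'\mapsto V_h\mathbf 1+Z'\,\overline{s'/V'}$ is a contraction of the ball $\|V'-V_h\mathbf 1\|_\infty\le0.01$, uniformly in $t$. Its fixed point is therefore continuous in $t$.

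The loss behind the hub is $0$ at $t=0$ and exceeds $p_0$ at $t=1$, by (9) and (11). Choose $t$ so that it equals $p_0$. The net reactive power behind the hub has modulus at most $1+O(1/k)$, so the hub source can make $q=0$. By (10), the upstream voltages then have $v_a=v_a^0$ and slack magnitude $1$. A common rotation fixes the slack angle. This dispatch has margin $\varepsilon$, so $0\in\mathcal U(\varepsilon,2)$.

*Small cut.* Suppose that a feasible dispatch exists. Its vertex currents are $O(1/k)$, so $p=O(1/k)$ and $|q|\le4$. By (10), $1-v_a=2rp+2rq+4r^2\ell$. The lower limit at $a$ thus gives $q\le O(1/k)$.

The upper limit at $h$ gives $2rq+5r^2\ell\ge-O(1/k)$. Since $|q|\le4$ and $v_h\ge0.81$, we have $5r^2\ell\le r|q|+O(k^{-2})$. Hence $q\ge-O(1/k)$ as well.

It follows that $\ell=O(k^{-2})$ and $v_h=1+O(1/k)$. The first equation in (10) and the two limits now give
$$p\ge p_0-\varepsilon/r-O(k^{-2}),$$
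which contradicts (9) and (11). So $0\notin\mathcal U$.

The algorithm therefore solves the cut problem, and $1/\varepsilon=\Theta(k)$. ∎

Under Gap-ETH, the family $\mathcal F$ thus cannot be replaced by $2^{o(1/\varepsilon)}$ tests that are each constructed and evaluated in polynomial time.

## VI. Conclusion

The loss-penalized SDP is exact on any connected, strictly passive three-phase network under condition (2). Under weak phase coupling this condition is sharp, even on trees. Centered nodal penalties give SDPs that are exact at every loading and certify every output with a regular dispatch of prescribed voltage margin. Their number depends on the network only through $\kappa$, and its dependence on the margin is optimal under Gap-ETH.

Theorem 2 is a worst-case guarantee. Its constants are too large for direct enumeration, and we report no numerical experiments. The best dependence on $\kappa$ and $\Gamma$ remains open. The lower bound uses meshed networks, so smaller families may exist for radial feeders.

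## References

[1] B. Fang, Y. Chen, and C. Zhao, "Approximating dispatchable regions in three-phase radial networks with conditions for exact SDP relaxation," *IEEE Trans. Power Syst.*, vol. 41, no. 6, 2026. Our numbering and comments refer to arXiv:2503.22385, March 2025.

[2] F. Zhou, Y. Chen, and S. H. Low, "Sufficient conditions for exact semidefinite relaxation of optimal power flow in unbalanced multiphase radial networks," arXiv:1910.08258, 2019.

[3] B. Fang, L. Ding, and C. Chen, "A scalable bundle method for unbalanced three-phase operational feasibility assessment," arXiv:2605.25319, 2026.

[4] R. Madani, M. Kheirandishfard, J. Lavaei, and A. Atamtürk, "Penalized semidefinite programming for quadratically-constrained quadratic optimization," arXiv:2004.14328, 2020.

[5] D. Lee, H. D. Nguyen, K. Dvijotham, and K. Turitsyn, "Convex restriction of power flow feasibility sets," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

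[6] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," arXiv:2610.27897, 2026.

[7] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, vol. 28, 2018.

[8] S.-P. Han and O. L. Mangasarian, "Exact penalty functions in nonlinear programming," *Math. Program.*, vol. 17, 1979.

[9] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[10] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[11] P. M. Anselone, *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall, 1971.

[12] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, 2016.

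[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[17] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016; P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *Proc. ICALP*, 2017.
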